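\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerated Iso-Riemannian Optimization on\\ Learned Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diepeveen and Weber proved that projected gradient descent along iso-geodesics minimizes an $\alpha$-strongly iso-g-convex and iso-$L$-smooth function to relative accuracy $\eps$ in $O(\kappa\log(1/\eps))$ steps, where $\kappa=L/\alpha$. We show that on learned data manifolds the same assumptions allow an accelerated rate. The geometry enters through two numbers. The anisotropy $K$ compares the Euclidean speeds of geodesics through one point, and the distortion $\rho$ compares them between points. We give a first-order method, with no line search on the objective, that needs
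\[
O\Bigl(K\sqrt{\kappa\,\log(1/\eps)\,\log(\rho/\eps)}\Bigr)
\]
gradients whenever this is below the earlier bound. With restarts, its error after $k$ gradients is $O(e^{-ck/\sqrt\kappa})$ on every learned data manifold, where $c$ is a universal constant. We also prove lower bounds for deterministic methods that access the objective and the geometry by first-order queries. For fixed $K\ge2$ they determine the complexity in $\kappa$, $\rho$ and $\eps$ up to a constant factor. They further show that the exponent of $K$ cannot be lowered, and that without geometric bounds the earlier rate is optimal, even though learned data manifolds are flat.
\end{abstract}

\section{Introduction}

When data concentrate near a low-dimensional manifold $\M\subset\R^d$, prior knowledge can be imposed on an estimation problem by solving
\begin{equation}\label{eq:problem}
\min_{\x\in\M} f(\x).
\end{equation}
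A generative model provides such a manifold as the preimage of an affine subspace under a learned diffeomorphism. Straight latent lines then become geodesics that are cheap to evaluate. Their Euclidean speed can vary greatly, so a well-behaved objective may look badly conditioned, or non-convex, in latent coordinates.

Diepeveen and Weber \cite{DW} address this by traversing geodesics at constant Euclidean speed. They study $\ell^2$-projected gradient iso-Riemannian descent ($\ell^2$-PG-IRD),
\begin{equation}\label{eq:ird}
\x^{(k+1)}=\exp^{\iso}_{\x^{(k)}}\bigl(-r\,\Pj_{\x^{(k)}}\nabla f(\x^{(k)})\bigr),
\end{equation}
where $\Pj_\x$ is the orthogonal projection onto $T_\x\M$. Their main theorem \cite[Thm.~3]{DW} gives linear convergence for $\alpha$-strongly iso-g-convex and iso-$L$-smooth $f$ and $0<r\le1/L$. Its proof contracts the objective gap by the factor $1-\alpha r$ per step, which amounts to $O(\kappa\log(1/\eps))$ steps with $\kappa=L/\alpha$.

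In Euclidean space, momentum replaces $\kappa$ by $\sqrt\kappa$ \cite{Nes}. The known extensions of this fact do not apply directly here. Accelerated Riemannian methods \cite{AS,KY}, including those for pullback metrics \cite{BMV}, require geodesic convexity, which iso-g-convexity does not imply. Methods for quasar-convex functions \cite{HSS} could be run in latent coordinates. Their guarantees would depend polynomially on the variation in speed, which is the effect that iso-Riemannian geometry is meant to remove. They would also need a latent smoothness constant that the assumptions do not supply. We therefore ask whether \eqref{eq:ird} can be accelerated under its own assumptions, and what the geometry must cost.

\subsection{Contributions}

We distinguish two ways in which speed varies. The \emph{anisotropy} $K$ is the largest condition number of the Jacobian of the latent parametrization at a single point. The \emph{distortion} $\rho\ge K$ is the ratio of its largest and smallest singular values over all points. Both are measured on a compact sublevel set, so both are always finite. Logarithms are to base $2$.

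\paragraph{Acceleration from a latent perspective}
Under the assumptions of \cite[Thm.~3]{DW}, on any learned data manifold, relative accuracy $\eps$ can be reached with
\begin{equation}\label{eq:main}
O\Bigl(\min\Bigl\{\kappa\log\tfrac1\eps,\;K\sqrt{\kappa\log\tfrac1\eps\,\log\tfrac\rho\eps}\Bigr\}\Bigr)
\end{equation}
evaluations of $f$ and $\nabla f$, in any dimension (Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity}). Distortion need not affect the linear rate at all (Corollary~\ref{cor:linear}). Restarting removes anisotropy from the asymptotic rate as well (Corollary~\ref{cor:restart}).

\paragraph{Limits to acceleration from an oracle perspective}
For each fixed $K\ge2$, the bound \eqref{eq:main} is optimal among deterministic methods that access the objective and the geometry by first-order queries, even if a query reveals an entire geodesic (Theorem~\ref{thm:speed}). Anisotropy is more harmful than distortion. With $K\le\sqrt\kappa$ and $\rho\le\kappa^{3/2}$, one may already need $\Omega(\kappa\log(1/\eps)/\log\kappa)$ queries (Theorem~\ref{thm:aniso}). Hence the factor $K$ in \eqref{eq:main} cannot be replaced by a smaller power of $K$.

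\subsection{Outline}

Section~\ref{sec:prelim} expresses the setting of \cite{DW} in latent coordinates. Section~\ref{sec:upper} presents the accelerated method, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusions} the questions that remain. Related work and the origin of our techniques are discussed in Appendix~\ref{app:related}. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learned data manifolds}

Let $\varphi:\R^d\to\R^d$ be a smooth diffeomorphism, and equip $\R^d$ with the pullback of the Euclidean metric under $\varphi$. As in \cite{DW}, a \emph{learned data manifold} is the preimage $\M$ under $\varphi$ of an $m$-dimensional affine subspace. We parametrize it by
\[
\psi:\R^m\to\M,\qquad \psi(u)=\varphi^{-1}(\mathbf b+Wu),
\]
where $\mathbf b\in\R^d$ and the columns of $W\in\R^{d\times m}$ form any basis of the corresponding linear subspace. The geodesics of $\M$ are the images under $\psi$ of straight lines.

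We write $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ for the Euclidean structure of $\R^d$, and $\ip\cdot\cdot$ and $|\cdot|$ for that of $\R^m$. A latent velocity $v$ at $u$ has ambient speed
\[
|v|_u:=\|D\psi(u)v\|_2 .
\]
The smallest and largest singular values of $D\psi(u)$ are denoted by $\sigma_-(u)$ and $\sigma_+(u)$.

\subsection{Iso-Riemannian geometry and optimization}

\paragraph{Manifold mappings}
Iso-geodesics \cite{DN} are geodesics reparametrized to have constant $\ell^2$-speed. The point $\exp^{\iso}_\x(\xi)$ is reached by following the geodesic from $\x$ in direction $\xi$ for $\ell^2$-length $\|\xi\|_2$. For $u\ne w$, the iso-distance and the iso-logarithm are
\[
d^{\iso}(u,w)=\int_0^1|w-u|_{u+t(w-u)}\,\mathrm dt,\qquad
\log^{\iso}_{\psi(u)}\psi(w)=\frac{d^{\iso}(u,w)}{|w-u|_u}\,D\psi(u)(w-u).
\]

\paragraph{Convexity and smoothness}
Let $0<\alpha\le L$. Following \cite{DW}, a differentiable $f:\R^d\to\R$ is \emph{$\alpha$-strongly iso-g-convex and iso-$L$-smooth} on $\M$ if
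\[
\frac\alpha2\|\xi\|_2^2\le f(\exp^{\iso}_\x(\xi))-f(\x)-(\nabla f(\x),\xi)_2\le\frac L2\|\xi\|_2^2
\qquad(\x\in\M,\ \xi\in T_\x\M).
\]
For $F:=f\circ\psi$, the lower bound reads
\begin{equation}\label{eq:convex}
F(w)\ge F(u)+\frac{d^{\iso}(u,w)}{|w-u|_u}\ip{\nabla F(u)}{w-u}+\frac\alpha2\,d^{\iso}(u,w)^2 .
\end{equation}
We have $d^{\iso}(u,w)\ge\|\psi(u)-\psi(w)\|_2$, and $\psi$ is proper. So \eqref{eq:convex} shows that $F$ has compact sublevel sets, and hence a minimizer $u^*$. Put $\x^*=\psi(u^*)$ and $\Delta(u)=F(u)-F(u^*)$. Applying \eqref{eq:convex} at $u^*$ gives
\begin{equation}\label{eq:growth}
\|\psi(u)-\x^*\|_2^2\le d^{\iso}(u,u^*)^2\le 2\Delta(u)/\alpha .
\end{equation}

\paragraph{The basic step}
For $\x=\psi(u)$, let $u^+$ be the latent point reached by one step of \eqref{eq:ird} with $r=1/L$. Iso-$L$-smoothness and \cite[Thm.~2]{DW} give, respectively,
\begin{equation}\label{eq:basic}
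F(u^+)\le F(u)-\frac{\|\Pj_\x\nabla f(\x)\|_2^2}{2L},\qquad
\Delta(u)\le\frac{\|\Pj_\x\nabla f(\x)\|_2^2}{2\alpha}.
\end{equation}
Together they yield the rate $\Delta(u^+)\le(1-1/\kappa)\Delta(u)$ of \cite{DW}.

\section{Acceleration from a latent perspective}\label{sec:upper}

In this section $f$ is $\alpha$-strongly iso-g-convex and iso-$L$-smooth on a learned data manifold. We are given a starting point $u^{(0)}$ and a positive number $\bar\Delta\ge\Delta(u^{(0)})$. One choice is the upper bound in \eqref{eq:basic}, which is at most $\kappa\Delta(u^{(0)})$. For least squares objectives, $\bar\Delta=F(u^{(0)})$ is another. Proofs are given in Appendix~\ref{app:upper}.

\subsection{Anisotropy and distortion}

\begin{definition}[Anisotropy and distortion]\label{def:geometry}
Let $\Omega=\{u:\Delta(u)\le4\Delta(u^{(0)})\}$, and put $\overline\sigma=\max_\Omega\sigma_+$ and $\underline\sigma=\min_\Omega\sigma_-$. The problem has \emph{anisotropy at most $K$} and \emph{distortion at most $\rho$} if
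\[
\max_{u\in\Omega}\frac{\sigma_+(u)}{\sigma_-(u)}\le K,\qquad \frac{\overline\sigma}{\underline\sigma}\le\rho .
\]
\end{definition}

If $m=1$ or $\psi$ is conformal, one can take $K=1$, however large $\rho$ is. Our method accumulates momentum in the rescaled latent gradient
\[
V(u):=\nabla F(u)/\sigma_+(u).
\]
This field need not be a gradient, but it has the three properties that the analysis requires.

\begin{lemma}[Properties of the rescaled gradient]\label{lem:V}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $u$, we have $|V(u)|^2\le 2L\,(F(u)-F(u^+))$.
\item For every $u$, we have $\ip{V(u)}{u-u^*}\ge0$. For $u\in\Omega$,
\[
\ip{V(u)}{u-u^*}\ge\frac1K\max\Bigl\{\sqrt{2\alpha\Delta(u)}\,|u-u^*|,\ \frac{\Delta(u)}{\overline\sigma}\Bigr\}.
\]
\item For $y,z\in\R^m$ and $A,\eta>0$, there is a point $u$ on the segment $[y,z]$ with
\begin{equation}\label{eq:coupling}
A\,d^{\iso}(y,u)=\eta\,\frac{|z-u|_u}{\sigma_+(u)} .
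\end{equation}
Every such point satisfies $A\,(F(u)-F(y))\le\eta\ip{V(u)}{z-u}$.
\end{enumerate}
\end{lemma}

\begin{remark}
Equation \eqref{eq:coupling} does not involve $f$. It is a scalar arclength equation like the one that defines $\exp^{\iso}$, and we treat both as exactly solvable. It replaces the line search on the objective used in \cite{HSS,NGGD}.
\end{remark}

\subsection{Finding minimizers at an accelerated rate}

The first bound in Lemma~\ref{lem:V}(ii) is free of $\rho$. It will show that a run of momentum steps either lowers the objective or produces a point much closer to $u^*$ in latent distance. The number of halvings of that distance that can be needed is logarithmic in $\rho/\eps$.

To use this alternative one must know the scale of both the objective gap and the latent distance, and under large distortion neither determines the other. Algorithm~\ref{alg} therefore keeps two points, each with an adaptive scale. The point $y$ is the current solution, and $\delta$ is the decrease sought from it. The point $c$ is a latent centre, and $R$ is a guess for $|c-u^*|$. We call one pass of the outer loop a \emph{stage}. A stage costs $T$ gradients and $2T$ function values.

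\begin{algorithm}[h]
\caption{Accelerated iso-Riemannian descent}\label{alg}
\begin{algorithmic}
\REQUIRE $u^{(0)}$, $\alpha$, $L$, $\bar\Delta$, and an integer $T\ge1$
\STATE $y\gets u^{(0)}$, \ $c\gets u^{(0)}$, \ $\delta\gets\bar\Delta$, \ $R\gets\sqrt{2\bar\Delta/\alpha}\,/\sigma_+(u^{(0)})$
\LOOP
\STATE $A\gets R^2/\delta$, \ $\eta\gets R/\sqrt{2L\delta}$, \ $y_0\gets y$, \ $z_0\gets c$
\FOR{$k=0,\dots,T-1$}
\STATE choose $u_k\in[y_k,z_k]$ solving \eqref{eq:coupling} for the pair $(y_k,z_k)$
\STATE $y_{k+1}\gets u_k^+$, \ $z_{k+1}\gets z_k-\eta V(u_k)$
\ENDFOR
\STATE $\bar u\gets\frac1T\sum_{k<T}u_k$
\IF{$F(y_k)\le F(y)-\delta$ for some $k\le T$}
\STATE $y\gets y_k$ for such a $k$, \ $\delta\gets2\delta$ \hfill(descending stage)
\ELSIF{$|z_T-c|\le6R$, \ $\max_{k<T}F(u_k)\le F(y)+5\delta$ \ and \ $|\bar u-c|\le6R$}
\STATE $c\gets\bar u$, \ $R\gets R/2$, \ $\delta\gets\delta/2$ \hfill(contracting stage)
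\ELSE
\STATE $R\gets2R$, \ $\delta\gets\delta/2$ \hfill(expanding stage)
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The stage length enters the analysis through
\begin{equation}\label{eq:zeta}
\zeta:=\max\{2,\ 400K^2\kappa/T^2\}.
\end{equation}

\begin{lemma}[One stage]\label{lem:stage}
Consider a stage that is not descending. Let $M$ and $M'$ be the values of $\max\{|c-u^*|,R\}$ before and after it. Then $M'\le7M$. If the stage starts with $\delta\le\Delta(y)/\zeta$, then moreover:
\begin{enumerate}[label=(\roman*)]
\item if it is expanding, $M'=M$;
\item if it is contracting, $M'\le M/2$ and $M\ge\sqrt{\Delta(y)/\alpha}\,/\overline\sigma$.
\end{enumerate}
\end{lemma}

Counting the stages of each type gives our main result.

\begin{theorem}[Convergence of accelerated iso-Riemannian descent]\label{thm:main}
Let $f$ be $\alpha$-strongly iso-g-convex and iso-$L$-smooth on a learned data manifold, with anisotropy at most $K$, distortion at most $\rho$, and $\Delta(u^{(0)})\le\bar\Delta$. Let $T\ge1$, let $\zeta$ be given by \eqref{eq:zeta}, and let $0<\eps\le1/2$.

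Then, after at most
\[
100\,\zeta\log(1/\eps)+4\log\rho
\]
stages of Algorithm~\ref{alg}, and at all later times, the point $\x=\psi(y)$ satisfies
\[
f(\x)-f(\x^*)\le\eps\bar\Delta,\qquad\|\x-\x^*\|_2^2\le2\eps\bar\Delta/\alpha .
\]
\end{theorem}

A stage length that depends on neither $\eps$ nor $\rho$ already gives an accelerated linear rate.

\begin{corollary}\label{cor:linear}
With $T=\lceil15K\sqrt\kappa\,\rceil$, after $n$ stages we have $\Delta(y)\le2\,\rho^{1/50}\,2^{-n/200}\,\bar\Delta$.
\end{corollary}

When the distortion is very large, shorter stages are better.

\begin{corollary}\label{cor:complexity}
For $0<\eps\le1/2$, either Algorithm~\ref{alg} with
$T=\bigl\lceil K\sqrt{\kappa\log(1/\eps)/\log(\rho/\eps)}\,\bigr\rceil$
or the scheme \eqref{eq:ird} with $r=1/L$ finds a point with $\Delta\le\eps\bar\Delta$ within \eqref{eq:main} evaluations of $f$ and $\nabla f$. The first is used when the second entry of the minimum is the smaller one. The implied constant is universal.
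\end{corollary}

Finally, $K$ and $\rho$ depend on the latent basis $W$, which can be changed during the run. This gives a rate that involves no geometric constant.

\begin{corollary}\label{cor:restart}
There are a universal constant $c_0>0$ and a restarted version of Algorithm~\ref{alg}, whose only parameters are $\alpha$ and $L$, with the following property. For every $\alpha$-strongly iso-g-convex and iso-$L$-smooth $f$ on every learned data manifold, and every starting point, there is $C<\infty$ such that the current solution $\x$ after $k$ gradient evaluations satisfies
\[
\tfrac\alpha2\|\x-\x^*\|_2^2\le f(\x)-f(\x^*)\le C\exp(-c_0k/\sqrt\kappa).
\]
\end{corollary}

\section{Limits to acceleration from an oracle perspective}\label{sec:lower}

We now show that the dependence on the geometry in \eqref{eq:main} is real. Proofs are given in Appendix~\ref{app:lower}.

\subsection{Geodesic queries}

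A learned diffeomorphism is used by evaluating it, so we treat both $\varphi$ and $f$ as black boxes. One iso-exponential already depends on $\varphi$ along a whole curve. We therefore let a single query reveal a whole geodesic.

An \emph{instance} is a pair $(\varphi,f)$, with $\psi(u)=\varphi^{-1}(u,0)$ and $u^{(0)}=0$. A \emph{query} is of one of two kinds:
\begin{itemize}
\item a line $\ell\subset\R^d$, answered by $\varphi^{-1}$, $D\varphi^{-1}$, $f\circ\varphi^{-1}$ and $(\nabla f)\circ\varphi^{-1}$ at all points of $\ell$;
\item a point $\x\in\R^d$, answered by $\varphi$, $D\varphi$, $f$ and $\nabla f$ at $\x$.
\end{itemize}

\begin{definition}[Query complexity]
Let $\N(\kappa,K,\rho,\eps)$ be the least integer $N\ge1$ with the following property. For all $m\le d$ and all $\alpha,\bar\Delta>0$, some deterministic method makes $N$ adaptive queries and returns $u\in\R^m$ with $\Delta(u)\le\eps\bar\Delta$ on every instance such that $f$ is $\alpha$-strongly iso-g-convex and iso-$\kappa\alpha$-smooth, $\Delta(0)\le\bar\Delta$, the anisotropy is at most $K$, and the distortion is at most $\rho$.
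\end{definition}

An inner step of Algorithm~\ref{alg} takes two queries, so \eqref{eq:main} is an upper bound for $\N$. The model also permits exact line searches and preconditioning by the full Jacobian.

\subsection{Lower bounds}

The first bound uses nearly conformal manifolds, on which geodesics speed up as they approach the minimizer.

\begin{theorem}[The cost of distortion]\label{thm:speed}
Let $\kappa\ge36$, $K\ge2$, $\rho\ge16$ and $0<\eps\le1/8$.

Then
\[
\N(\kappa,K,\rho,\eps)\ge\frac1{360}\min\Bigl\{\kappa\log\tfrac1\eps,\ \sqrt{\kappa\log\tfrac1\eps\,\log\tfrac\rho\eps}\Bigr\}.
\]
\end{theorem}

The second uses manifolds that stretch one hidden direction after another. Each direction is stretched only once, so the distortion stays polynomial in $\kappa$.

\begin{theorem}[The cost of anisotropy]\label{thm:aniso}
Let $n\ge2$ be an integer, let $0<\eps\le1/2$, and suppose that
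\begin{equation}\label{eq:params}
\kappa\ge100\,n\log(2n),\qquad K\ge4\sqrt n,\qquad\rho\ge100\,n^{3/2}\log(2n).
\end{equation}

Then $\N(\kappa,K,\rho,\eps)\ge\frac n2\log(1/\eps)-1$.
\end{theorem}

\subsection{Implications for optimality}

Fix $K\ge2$. In the range of Theorem~\ref{thm:speed}, that theorem and Corollary~\ref{cor:complexity} give
\[
\N(\kappa,K,\rho,\eps)=\Theta\Bigl(\min\Bigl\{\kappa\log\tfrac1\eps,\ \sqrt{\kappa\log\tfrac1\eps\,\log\tfrac\rho\eps}\Bigr\}\Bigr).
\]
Thus the Euclidean complexity $\sqrt\kappa\log(1/\eps)$ is attainable as long as $\rho$ is polynomial in $1/\eps$. The scheme \eqref{eq:ird} becomes optimal up to a constant once $\log\rho\ge\kappa\log(1/\eps)$.

Next, take equality in \eqref{eq:params} and $\eps\le1/\rho$. The second entry in \eqref{eq:main} is then $O(n\sqrt{\log n}\,\log(1/\eps))$, which is within a factor $O(\sqrt{\log\kappa})$ of Theorem~\ref{thm:aniso}. Letting $n\to\infty$ shows that \eqref{eq:main} is false with $K^p$ in place of $K$, for every $p<1$.

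\section{Conclusions}\label{sec:conclusions}

On learned data manifolds, the assumptions under which $\ell^2$-PG-IRD converges linearly also give an accelerated rate. Changes of speed from point to point cost only a logarithm, and we have determined that cost up to a constant factor for bounded anisotropy. Differences of speed between directions at one point can cost a polynomial factor. This suggests that, when a diffeomorphism is trained for later use in optimization, its pointwise condition number matters more than its global Lipschitz constants.

Several questions remain. Our upper and lower bounds do not match for $1\ll K\ll\sqrt{\kappa/\log\kappa}$. The lower bounds concern deterministic methods, high dimension, and a geometry known only through queries. The upper bound uses the flatness of learned pullback metrics, whereas the unaccelerated theorem of \cite{DW} also covers curved ones. We have not optimized the constants or tested the method numerically.

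\appendix

\section{Related work}\label{app:related}

The closest work is \cite{DW}, which introduced the function class and the scheme \eqref{eq:ird}. We know of no earlier accelerated method or lower bound for this class on learned data manifolds.

\paragraph{Acceleration on manifolds}
Accelerated methods for geodesically convex functions under curvature bounds appear in \cite{AS,KY}. The eventual acceleration in Corollary~\ref{cor:restart} is in the spirit of \cite{AS}. For pullback metrics, Bhaya, Mirandola and Mayrink Verdun \cite{BMV} transfer Nesterov's method through the chart when the latent objective is convex. Our latent objectives need not be convex.

Mart\'inez-Rubio \cite{MR} maps balls in spaces of constant curvature to Euclidean space so that geodesics become lines. He obtains a convexity inequality with a multiplicative factor, as in \eqref{eq:convex}, and rates that depend polynomially on the deformation of the map. In the negative direction, \cite{HM,CB} show that negative curvature obstructs acceleration even when the geometry is known. Our hard instances are flat, and their geometry is revealed only by queries.

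\paragraph{Acceleration beyond convexity}
Inequality \eqref{eq:convex} implies that $F$ is $(1/\rho)$-quasar-convex on $\Omega$. Smooth quasar-convex functions can be minimized at accelerated rates using line searches \cite{NGGD,HSS} or randomization \cite{WW}, at a cost polynomial in the inverse of the quasar parameter. The Polyak--\L{}ojasiewicz inequality, on which the analysis of \cite{DW} rests, does not permit acceleration by itself \cite{YFL}. Hermant \cite{Her} studies acceleration when it is combined with a gradient aiming condition, and Lemma~\ref{lem:V}(ii) is an inequality of that general kind.

\paragraph{Techniques}
The inner loop of Algorithm~\ref{alg} is a linear coupling scheme in the sense of \cite{AO}. Adjusting a target decrease is familiar from level methods \cite{GK}, and multiplicative guessing replaces a search in \cite{CHJJS}. In the lower bounds, the resisting choice of coordinates comes from \cite{NY} (see also \cite{CDHS}), the tridiagonal quadratic is a variant of the one in \cite{Nes}, and the oscillating embedding is Nash's twist \cite{Nash}. What we add are the coupling rule \eqref{eq:coupling}, the separate tracking of objective gap and latent distance that makes the cost of $\rho$ logarithmic, and the two families of hard geometries.

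\section{Proofs of the results in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
(i) Let $\x=\psi(u)$. The range of $D\psi(u)$ is $T_\x\M$, so $\nabla F(u)=D\psi(u)^\top\Pj_\x\nabla f(\x)$. Hence $|V(u)|\le\|\Pj_\x\nabla f(\x)\|_2$, and the claim follows from \eqref{eq:basic}.

(ii) Assume $e:=u-u^*\ne0$ and put $t=d^{\iso}(u,u^*)$. Taking $w=u^*$ in \eqref{eq:convex} gives
\begin{equation}\label{eq:aim}
\ip{V(u)}e\ge\frac{|e|_u}{\sigma_+(u)}\Bigl(\frac{\Delta(u)}t+\frac{\alpha t}2\Bigr)\ge0 .
\end{equation}
In particular $F$ is nondecreasing along rays from $u^*$. If $u\in\Omega$, the segment $[u^*,u]$ therefore lies in $\Omega$, and
\begin{equation}\label{eq:compare}
\underline\sigma\,|u-u^*|\le d^{\iso}(u,u^*)\le\overline\sigma\,|u-u^*| .
\end{equation}
Also $|e|_u/\sigma_+(u)\ge|e|/K$. The bracket in \eqref{eq:aim} is at least $\sqrt{2\alpha\Delta(u)}$ by the inequality of arithmetic and geometric means, and at least $\Delta(u)/(\overline\sigma|e|)$ by \eqref{eq:compare}. This proves (ii).

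(iii) The case $y=z$ is trivial. Otherwise, the left side of \eqref{eq:coupling} minus the right side is continuous in $u$, negative at $y$ and positive at $z$. So a solution exists, and every solution lies strictly between $y$ and $z$. For such $u$ we have $(u-y)/|u-y|_u=(z-u)/|z-u|_u$. Thus \eqref{eq:convex} with $w=y$ gives
\[
F(u)-F(y)\le\frac{d^{\iso}(y,u)}{|z-u|_u}\ip{\nabla F(u)}{z-u}=\frac\eta A\ip{V(u)}{z-u}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Let $y,c,\delta,R$ denote the values at the start of the stage. Put $D=|c-u^*|$ and $V_k=V(u_k)$. An expanding stage gives $M'\le2M$, and a contracting stage gives $M'\le D+6R\le7M$. This proves the first claim.

\emph{Step 1: an energy inequality.} Expanding the square,
\[
\tfrac12|z_{k+1}-u^*|^2=\tfrac12|z_k-u^*|^2-\eta\ip{V_k}{z_k-u_k}-\eta\ip{V_k}{u_k-u^*}+\tfrac{\eta^2}2|V_k|^2 .
\]
We bound the second term on the right by Lemma~\ref{lem:V}(iii), and the last by Lemma~\ref{lem:V}(i) and $\eta^2=A/(2L)$. With $\mathcal E_k=\frac12|z_k-u^*|^2+A(F(y_k)-F(y))$, this gives
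\begin{equation}\label{eq:energy}
\mathcal E_{k+1}+\tfrac A2\bigl(F(u_k)-F(y_{k+1})\bigr)+\eta\ip{V_k}{u_k-u^*}\le\mathcal E_k,
\qquad\mathcal E_0=\tfrac12D^2 .
\end{equation}
The second and third terms on the left are nonnegative. The stage is not descending, so $A(F(y_k)-F(y))>-A\delta=-R^2$ for all $k\le T$. Summing \eqref{eq:energy} over all $k<T$ yields
\begin{equation}\label{eq:sum}
0\le\eta\sum_{k<T}\ip{V_k}{u_k-u^*}\le\tfrac12\bigl(D^2-|z_T-u^*|^2\bigr)+R^2 .
\end{equation}
Summing only up to $k$ yields $A(F(u_k)-F(y))+A(F(y_{k+1})-F(y))\le D^2$, and hence
\begin{equation}\label{eq:height}
A\bigl(F(u_k)-F(y)\bigr)\le D^2+R^2 .
\end{equation}

\emph{Step 2: the first two tests.} By \eqref{eq:sum}, $|z_T-u^*|\le D+\sqrt2R$, so $|z_T-c|\le2D+\sqrt2R$. Thus $|z_T-c|>6R$ implies $D>2R$. By \eqref{eq:height}, $F(u_k)>F(y)+5\delta$ also implies $D>2R$.

\emph{Step 3: localization.} Write $\Delta=\Delta(y)$. Suppose that $\delta\le\Delta/\zeta$ and that the first two tests are passed. Then
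\[
F(y)-\delta<F(y_{k+1})\le F(u_k)\le F(y)+5\delta .
\]
Since $\zeta\ge2$, we get $\Delta/2\le\Delta(u_k)\le4\Delta\le4\Delta(u^{(0)})$. So $u_k\in\Omega$ for all $k$. By Lemma~\ref{lem:V}(ii) and convexity of the norm,
\[
\eta\sum_{k<T}\ip{V_k}{u_k-u^*}\ge\frac{\eta T\sqrt{\alpha\Delta}}K\,\max\Bigl\{|\bar u-u^*|,\ \frac{\sqrt{\Delta/\alpha}}{2\overline\sigma}\Bigr\}.
\]
By \eqref{eq:zeta}, the prefactor satisfies
\[
\frac{\eta T\sqrt{\alpha\Delta}}K=\frac{RT}K\sqrt{\frac{\Delta}{2\kappa\delta}}\ge\frac{RT}K\sqrt{\frac\zeta{2\kappa}}\ge\sqrt{200}\,R\ge14R .
\]
On the other hand, $|z_T-u^*|^2\ge D^2-2D|z_T-c|$, so the right side of \eqref{eq:sum} is at most $6RD+R^2\le7RM$. We conclude that
\begin{equation}\label{eq:local}
|\bar u-u^*|\le M/2,\qquad\sqrt{\Delta/\alpha}\,/\overline\sigma\le M .
\end{equation}
If the third test fails, then $6R<D+M/2\le(3D+R)/2$, and again $D>2R$.

\emph{Step 4: conclusion.} Let $\delta\le\Delta/\zeta$. In an expanding stage some test fails, so $D>2R$ and $M'=D=M$. In a contracting stage \eqref{eq:local} holds and $R$ is halved, which gives (ii).
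\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=\log(1/\eps)\ge1$. The gap $\Delta=\Delta(y)$ never increases, and the distance bound follows from the gap bound by \eqref{eq:growth}. Suppose that $\Delta>\eps\bar\Delta$ still holds after $n$ stages. It suffices to show that $n+1\le100\zeta\lambda+4\log\rho$.

Call a non-descending stage \emph{good} if it starts with $\delta\le\Delta/\zeta$, and \emph{bad} otherwise. Among the $n$ stages, let $n_d$ be the number of descending ones, $n_b$ the number of bad ones, and $n_c$ and $n_e$ the numbers of good contracting and good expanding ones.

\emph{Bad stages.} Consider $\Psi=\max\{0,\log(2\zeta\delta/\Delta)\}$. A bad stage lowers $\Psi$ by exactly $1$, and a good stage does not raise it.

Suppose a descending stage changes the gap from $\Delta$ to $\Delta'\le\Delta-\delta$, and put $\mu=\log(\Delta/\Delta')\ge\delta/\Delta$. The logarithm in $\Psi$ grows by $1+\mu$. If $\delta\le\Delta/(4\zeta)$, that logarithm was at most $-1$, so $\Psi$ grows by at most $\mu$. Otherwise $1\le4\zeta\mu$. In both cases $\Psi$ grows by at most $(1+4\zeta)\mu$.

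Put $\mu_0=\log(\bar\Delta/\Delta(u^{(0)}))\ge0$. Initially $\Psi=\log(2\zeta)+\mu_0$, and the values of $\mu$ sum to at most $\lambda-\mu_0$. Since $\Psi\ge0$,
\[
n_b\le\log(2\zeta)+(1+4\zeta)\lambda\le6\zeta\lambda .
\]

\emph{Good contracting stages.} Let $R_0$ and $M_0$ be the initial values of $R$ and $M=\max\{|c-u^*|,R\}$. By \eqref{eq:growth} and \eqref{eq:compare},
\[
M_0\le\sqrt{2\bar\Delta/\alpha}\,/\underline\sigma\le\rho R_0 .
\]
Descending stages do not change $M$. If $n_c\ge1$, we apply Lemma~\ref{lem:stage} up to and including the last good contracting stage, and obtain
\[
\sqrt{\eps\bar\Delta/\alpha}\,/\overline\sigma\le8^{n_b}\,2^{1-n_c}M_0 .
\]
Hence $n_c\le3n_b+\log\rho+(3+\lambda)/2\le3n_b+\log\rho+2\lambda$. This also holds if $n_c=0$.

\emph{Good expanding stages.} After the $n$ stages,
\[
2^{\,n_e-n_c-n_b}R_0\le R\le M\le8^{n_b}\,2^{-n_c}\rho R_0 .
\]
Hence $n_e\le4n_b+\log\rho$.

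\emph{Descending stages.} If $n_d\ge1$, the last descending stage starts with
\[
2^{\,n_d-1-n_b-n_c-n_e}\bar\Delta\le\delta\le\Delta\le\bar\Delta .
\]
Hence $n_d\le1+n_b+n_c+n_e$.

Adding the four counts and using $\zeta\ge2$ and $\lambda\ge1$, we find
\[
n+1\le2+2\,(8n_b+2\log\rho+2\lambda)\le2+96\zeta\lambda+4\lambda+4\log\rho\le100\zeta\lambda+4\log\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Here $\zeta=2$. Put $\eps=\rho^{1/50}2^{-n/200}$. If $\eps\le1/2$, apply Theorem~\ref{thm:main}. Otherwise the claim follows from $\Delta(y)\le\bar\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Let $X$ be the second entry of the minimum in \eqref{eq:main}. If $X\ge\kappa\log(1/\eps)$, the scheme \eqref{eq:ird} meets the bound. Otherwise put $t=K\sqrt{\kappa\log(1/\eps)/\log(\rho/\eps)}$, so that
\[
X=t\log(\rho/\eps)=K^2\kappa\log(1/\eps)/t .
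\]
Then $t\ge1$, and hence $t\le T\le2t$. By Theorem~\ref{thm:main}, the number of inner steps is at most
\[
100\Bigl(2T+\frac{400K^2\kappa}T\Bigr)\log\frac1\eps+4T\log\rho=O(X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
The method works in epochs. Let $\x$ be the point at the start of an epoch. If $\Pj_\x\nabla f(\x)=0$, then $\x=\x^*$ and we stop. Otherwise we change the basis $W$ so that the Jacobian of $\psi$ at the current point has orthonormal columns. We run $\lceil400\log(2\kappa)\rceil$ stages of Algorithm~\ref{alg} with
\[
T=\lceil30\sqrt\kappa\,\rceil,\qquad\bar\Delta=\|\Pj_\x\nabla f(\x)\|_2^2/(2\alpha),
\]
and finish with one step $y\mapsto y^+$. By \eqref{eq:basic}, $\Delta\le\bar\Delta\le\kappa\Delta$, where $\Delta$ is the gap at the start of the epoch.

The final steps ensure that the gap tends to zero. By \eqref{eq:growth}, the sets $\Omega$ of successive epochs, viewed in the original latent coordinates, shrink to $u^*$. In the basis of an epoch that starts at $u'$, the extreme singular values at $u$ are the extreme values of $|v|_u/|v|_{u'}$ over $v\ne0$. By continuity of $D\psi$, all sufficiently late epochs therefore have distortion and anisotropy at most $2$.

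For such an epoch $\zeta=2$. Theorem~\ref{thm:main} with $\eps=1/(2\kappa^2)$ requires at most $204+400\log\kappa\le400\log(2\kappa)$ stages. So the epoch divides the gap by at least $2\kappa$. It uses $O(\sqrt\kappa\log(2\kappa))$ gradients, with a universal constant. The finitely many earlier epochs, and the last incomplete one, are absorbed into $C$. The distance bound is \eqref{eq:growth}.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Realizing and hiding a geometry}

We first design a latent objective $F$ together with speeds $|v|_u$, and then build a diffeomorphism that nearly has these speeds. Write $\partial_v$ for the derivative with respect to $u$ in direction $v\ne0$. Along a latent line, the second derivative of $F$ with respect to arclength is
\begin{equation}\label{eq:Q}
Q(u,v):=\frac1{|v|_u}\,\partial_v\Bigl(\frac{\partial_vF(u)}{|v|_u}\Bigr).
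\end{equation}
Suppose the speeds come from a learned data manifold and $\alpha\le Q\le L$ everywhere. Then Taylor's formula shows that $f$ is $\alpha$-strongly iso-g-convex and iso-$L$-smooth; this is \cite[Thm.~1]{DW}.

\begin{lemma}[Realization]\label{lem:realize}
Let $a_0>0$, let $\xi_1,\dots,\xi_I\in\R^m$, and let $F,b_1,\dots,b_I:\R^m\to\R$ be smooth, with each $\nabla b_i$ compactly supported. Suppose that for the speeds
\begin{equation}\label{eq:speeds}
|v|_u^2=a_0^2|v|^2+\sum_{i=1}^Ib_i(u)^2\ip{\xi_i}v^2
\end{equation}
we have $0<\alpha_0\le Q\le L_0$, and that their anisotropy and distortion over all of $\R^m$ are at most $K_0$ and $\rho_0$. For $\omega>0$ define
\[
h(u)=\frac1\omega\Bigl(b_i(u)\cos(\omega\ip{\xi_i}u),\ b_i(u)\sin(\omega\ip{\xi_i}u)\Bigr)_{i\le I}\in\R^{2I},
\]
and for $(\x',\x'')\in\R^m\times\R^{2I}$ define
\[
\varphi(\x',\x'')=\bigl(\x'/a_0,\ \x''-h(\x'/a_0)\bigr),\qquad f(\x',\x'')=F(\x'/a_0).
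\]

Then $f\circ\psi=F$. For all large $\omega$, the function $f$ is $(\alpha_0/2)$-strongly iso-g-convex and iso-$2L_0$-smooth, with anisotropy at most $2K_0$ and distortion at most $2\rho_0$.
\end{lemma}

\begin{proof}
The map $\varphi$ has the smooth inverse $(u,u'')\mapsto(a_0u,u''+h(u))$, so $\psi(u)=(a_0u,h(u))$. Differentiating gives
\[
\|D\psi(u)v\|_2^2=a_0^2|v|^2+\sum_ib_i(u)^2\ip{\xi_i}v^2+\omega^{-2}\sum_i(\partial_vb_i(u))^2 .
\]
This equals \eqref{eq:speeds} outside a compact set, and it converges to \eqref{eq:speeds} in $C^1$ on $\{|v|=1\}$ as $\omega\to\infty$. The speeds are bounded below by $a_0|v|$, and \eqref{eq:Q} involves only their values and first derivatives. So $Q$ and the extreme speeds converge uniformly.
\end{proof}

Both constructions below are indexed by an orthonormal frame $e_1,\dots,e_J$ in $\R^m$. Changing the frame changes $F$ and $\|D\psi(u)v\|_2$ only by an orthogonal change of latent variables. Hence the same $a_0$ and $\omega$ serve for all frames.

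\begin{lemma}[Hiding]\label{lem:hide}
Let $J\ge N+1$ and $m=J+2N+1$. Consider instances as in Lemma~\ref{lem:realize}, indexed by frames and with common $a_0$ and $I$. Suppose that for each $i$, whenever $u\perp e_i,\dots,e_J$, the values and first derivatives of $F$ and $h$ at $u$ are determined by $u$ and $e_1,\dots,e_i$.

Then, for every deterministic method with $N$ queries, there is a frame for which its output is orthogonal to $e_{N+1},\dots,e_J$.
\end{lemma}

\begin{proof}
The answer to the $i$-th query is determined by the values and first derivatives of $F$ and $h$ on a subspace $U_i\subset\R^m$ of dimension at most two. For a line, $U_i$ is the span of its projection to the first $m$ coordinates. For a point $(\x',\x'')$, it is the span of $\x'$.

On receiving this query, choose a unit vector $e_i$ orthogonal to $U_1,\dots,U_i$ and to $e_1,\dots,e_{i-1}$. By assumption, all completions of the frame by vectors orthogonal to $U_i$ give the same answer, and we return that answer. At the end, complete the frame by vectors orthogonal to all $U_i$ and to the output. The dimension allows each choice, and all answers are correct for the final frame.
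\end{proof}

\subsection{Proofs of Theorems~\ref{thm:speed} and~\ref{thm:aniso}}

In both proofs $N=\N(\kappa,K,\rho,\eps)$ and $\lambda=\log(1/\eps)$. Subscripts now denote frame coordinates, so that $u_j=\ip{e_j}u$.

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Set
\[
\nu=\min\Bigl\{\frac{\log(\rho/\eps)}\lambda,\ \frac\kappa{36}\Bigr\}\ge1,\qquad
\kappa'=\frac\kappa{4\nu}\ge9,\qquad
q=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1},\qquad J=2N .
\]

\emph{Step 1: a quadratic.} With the convention $u_{J+1}=0$, define
\[
H(u)=\frac1{2(1-q)^2}\sum_{j=1}^J\bigl(u_j-qu_{j+1}-\beta q^{j-1}\bigr)^2+\frac12\Bigl(|u|^2-\sum_{j=1}^Ju_j^2\Bigr),
\]
where $\beta>0$ is chosen so that $H(0)=1$. The map $(u_j)_j\mapsto(u_j-qu_{j+1})_j$ has singular values in $[1-q,1+q]$. So the Hessian $B$ of $H$ has spectrum in $[1,\kappa']$, and $\min H=0$.

The linear part of $H$ telescopes to a multiple of $u_1$. Hence, for $u\perp e_i,\dots,e_J$, both $H(u)$ and $\nabla H(u)$ are determined by $u$ and $e_1,\dots,e_i$. Keeping only the terms with $j>N$ in the first sum, we also see that
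\begin{equation}\label{eq:chain}
u\perp e_{N+1},\dots,e_J\quad\Longrightarrow\quad H(u)\ge\frac{q^{2N}}{1+q^{2N}}\ge\frac{q^{2N}}2 .
\end{equation}

\emph{Step 2: the geometry.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[\eps^\nu,1]$, and supported in $[\eps^\nu/2,2]$. Put $\gamma=(1-1/\nu)/2$ and
\[
a(t)=\exp\Bigl(-\gamma\int_1^t\frac{\chi(s)}s\,\mathrm ds\Bigr),\qquad
F(u)=\int_0^{H(u)}a(t)^2\,\mathrm dt,\qquad
|v|_u=a(H(u))\,|v| .
\]
The function $a$ is smooth and positive, and it is constant near $0$ and on $[2,\infty)$. These speeds have the form \eqref{eq:speeds}. Indeed, take $a_0=a(2)/2$, let the $\xi_i$ be the standard basis of $\R^m$, and let every $b_i$ equal $(a(H)^2-a_0^2)^{1/2}$. By Step~1, the hypothesis of Lemma~\ref{lem:hide} holds.

For $|v|=1$ we have $\partial_vF/|v|_u=a(H)\,\partial_vH$, and therefore
\[
Q(u,v)=\ip{Bv}v+\frac{a'(H)}{a(H)}(\partial_vH)^2 .
\]
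The Cauchy--Schwarz inequality gives $(\partial_vH)^2\le2H\ip{Bv}v$, and $-\gamma\le ta'(t)/a(t)\le0$. Thus
\[
1/\nu\le(1-2\gamma)\ip{Bv}v\le Q\le\kappa' .
\]
The anisotropy of the speeds is $1$. Their distortion is
\[
a(0)/a(2)\le(4\eps^{-\nu})^\gamma\le2\cdot2^{(\nu-1)\lambda/2}\le2\sqrt\rho .
\]
Lemma~\ref{lem:realize} now gives instances with condition number $4\nu\kappa'=\kappa$, anisotropy at most $2$, and distortion at most $4\sqrt\rho\le\rho$.

\emph{Step 3: the number of queries.} We have $a(t)^2\le t^{1/\nu-1}$ on $(0,1]$, with equality on $[\eps^\nu,1]$. So $\min F=0$ and $F(0)\le\nu=:\bar\Delta$. If $H(u)\ge(2\eps)^\nu$, then
\[
F(u)>\int_{\eps^\nu}^{(2\eps)^\nu}t^{1/\nu-1}\,\mathrm dt=\eps\bar\Delta .
\]
By Lemma~\ref{lem:hide} and \eqref{eq:chain}, a successful method must have $q^{2N}/2<(2\eps)^\nu$. Since $\lambda\ge3$ and $\nu\ge1$, this gives
\[
2N\log(1/q)>\nu(\lambda-1)-1\ge\nu\lambda/3 .
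\]
For $\kappa'\ge9$ we have $1/q\le1+3/\sqrt{\kappa'}$, so $\log(1/q)\le5/\sqrt{\kappa'}$. Therefore
\[
N\ge\frac{\nu\lambda\sqrt{\kappa'}}{30}=\frac{\lambda\sqrt{\kappa\nu}}{60}
=\frac1{60}\min\Bigl\{\sqrt{\kappa\lambda\log(\rho/\eps)},\ \frac{\kappa\lambda}6\Bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aniso}]
We define $F$ through its sublevel sets. They are ellipsoids that become thin in the direction $e_j$ as the level passes from $s_{j-1}$ to $s_j$, where
\[
J=N+1,\qquad s_j=(1-1/n)^j,\qquad\gamma_j^2=2(s_{j-1}-s_j)=2s_{j-1}/n .
\]

\emph{Step 1: the objective.} Let $\Theta=\operatorname{arsinh}\sqrt{2n}\le\log(2n)$. For $1\le j\le J$, choose a smooth nonincreasing function $\theta_j:\R\to[0,\Theta]$ that equals $\Theta$ for $s\le s_j$, vanishes for $s\ge s_{j-1}$, and satisfies $|\theta_j'|\le2n\Theta/s_{j-1}$. Put $p_j=\sinh^2\theta_j\in[0,2n]$ and
\[
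G(s,u)=\frac12|u|^2+\frac12\sum_{j=1}^Jp_j(s)(u_j-\gamma_j)^2-\frac{2n}{2n+1}\sum_{j=1}^J\frac{\gamma_j^2}2 .
\]
Since $\partial_sG\le0$, the map $s\mapsto s-G(s,u)$ has derivative at least $1$. It has a unique zero, which we call $F(u)$. By the implicit function theorem $F$ is smooth, and
\begin{equation}\label{eq:implicit}
\partial_vF(u)=\frac{(\partial_vG)(F(u),u)}{Z(u)},\qquad Z(u):=1-(\partial_sG)(F(u),u).
\end{equation}

The minimum of $t^2+2n(t-\gamma_j)^2$ over $t$ is $\frac{2n}{2n+1}\gamma_j^2$. Hence $\min_uG(0,u)=0$, and so $\min F=0$. Also $G(1,0)<1$, so $F(0)\le1=:\bar\Delta$. Using the same minimum for the indices below $j$, together with $\sum_{i\ge j}\gamma_i^2/2\le s_{j-1}$, we get
\begin{equation}\label{eq:Glower}
G(s,u)\ge\tfrac12u_j^2+\tfrac12p_j(s)(u_j-\gamma_j)^2-s_{j-1}\qquad(s\le s_{j-1}).
\end{equation}
If $u_j=0$, this gives $G(s_j,u)\ge n\gamma_j^2-s_{j-1}=s_{j-1}>s_j$. Thus
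\begin{equation}\label{eq:blocked}
u_j=0\quad\Longrightarrow\quad F(u)>s_j .
\end{equation}

\emph{Step 2: a bound on $\partial_sG$.} Put $\Lambda=21\,n\log(2n)$. We claim that
\begin{equation}\label{eq:Gs}
G(s,w)\le s\quad\Longrightarrow\quad1\le1-\partial_sG(s,w)\le\Lambda .
\end{equation}
This is clear for $s\notin[s_J,s_0]$. For $s\in[s_j,s_{j-1}]$, only $p_j'$ can be nonzero, and \eqref{eq:Glower} gives $w_j^2+p_j(w_j-\gamma_j)^2\le4s_{j-1}$. Hence
\[
(1+p_j)(w_j-\gamma_j)^2\le2w_j^2+2\gamma_j^2+p_j(w_j-\gamma_j)^2\le10s_{j-1}.
\]
Since $|p_j'|\le2(1+p_j)|\theta_j'|$, we obtain $-\partial_sG=\frac12|p_j'|(w_j-\gamma_j)^2\le20n\Theta$. This proves \eqref{eq:Gs}. In particular $1\le Z\le\Lambda$.

\emph{Step 3: the geometry.} Define
\[
|v|_u^2=\frac{(\partial_v^2G)(F(u),u)}{Z(u)^2}=\frac{|v|^2+\sum_jp_j(F(u))\,v_j^2}{Z(u)^2}.
\]
These speeds have anisotropy at most $\sqrt{2n+1}$ and distortion at most $\Lambda\sqrt{2n+1}$.

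To compute $Q$, fix a line with direction $v$. Let $w(s)$ be the minimizer of $G(s,\cdot)$ on this line, and put $g(s)=G(s,w(s))$. Then $g'(s)=(\partial_sG)(s,w(s))$. By \eqref{eq:implicit}, the derivative of $F$ along the line with respect to arclength is
\[
\tau=\frac{\partial_vF}{|v|_u}=\frac{\partial_vG}{\sqrt{\partial_v^2G}}\,(F(u),u).
\]
Since $G(s,\cdot)$ is quadratic on the line and $G(F(u),u)=F(u)$, we have
\[
\tau^2=2\bigl(F-g(F)\bigr).
\]
Differentiating with respect to arclength gives $\tau Q=\tau\,(1-g'(F))$. The function $s-g(s)$ is strictly increasing, and $\tau(u)=0$ forces $F(u)=g(F(u))$ and $u=w(F(u))$. So $\tau$ vanishes at no more than one point of the line. By continuity,
\[
Q=1-(\partial_sG)(F,w(F))
\]
on the whole line. As $G(F,w(F))\le F$, the bound \eqref{eq:Gs} yields $1\le Q\le\Lambda$.

The speeds have the form \eqref{eq:speeds} with $a_0=1/(2\Lambda)$. We use the standard basis vectors, each with coefficient $(Z^{-2}-a_0^2)^{1/2}$, and the vectors $e_j$, with coefficients $\sinh(\theta_j(F))/Z$. All coefficients are smooth, and they are constant outside the ball $\{F\le1\}=\{G(1,\cdot)\le1\}$. Lemma~\ref{lem:realize} gives instances with condition number $4\Lambda$, anisotropy at most $2\sqrt{2n+1}$, and distortion at most $2\Lambda\sqrt{2n+1}$. By \eqref{eq:params}, these are at most $\kappa$, $K$ and $\rho$.

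\emph{Step 4: the number of queries.} If $u\perp e_i$, then \eqref{eq:blocked} shows that $F>s_i$ near $u$. For $s>s_i$ and $j>i$ we have $\theta_j(s)=0$. So, near $u$, both $F$ and $h$ involve only $e_1,\dots,e_i$, and Lemma~\ref{lem:hide} applies. For some frame the output $u$ has $u_{N+1}=0$, and then
\[
F(u)>s_{N+1}\ge4^{-(N+1)/n}.
\]
A successful method has $F(u)\le\eps$. Therefore $N+1>n\lambda/2$.
\end{proof}

\end{document}
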